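\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Many Gaussians Does a Multi-Asset Option Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kargin's interpolative lattice stores the value function of an option as a sum of Gaussians with adaptively chosen centers and covariances. This note asks how many terms the sum must have. We take a large number $d$ of independent, identically distributed Black--Scholes assets, use log-prices as factors, and measure root mean square error under their law. For the put on the minimum we find exact exponents. If the interest rate is positive, the American value at a date $t>0$ needs $d^{k+o(1)}$ Gaussians for a fixed relative error, where $k$ is an explicit step function of the error (its jump points are excluded). An error of 1\% takes $d^{8+o(1)}$ terms. For the European value at a date $0<t<T$ and non-integer $\beta>0$, the best error with $d^{\beta}$ Gaussians is $d^{-\lceil\beta\rceil(T-t)/(2T+2t)+o(1)}$. For the at-the-money-forward basket put and small relative errors $\eps\ge d^{-1/5}$, the logarithm of the number of terms has order $\eps^{-4/3}\ln d$ at maturity and $\ln(1/\eps)\ln d$ before it. No bounds on coefficients or covariances are assumed, and the lower bounds extend to sums of arbitrary functions of polynomials of any fixed degree.
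\end{abstract}

\begin{quotation}
\dots what casts the pall over our victory celebration? It is the curse of dimensionality\dots

Richard Bellman, ``Adaptive Control Processes''
\end{quotation}

\section{Introduction}

A Gaussian function is carried backward in time by the pricing operator in closed form, and the result is again a Gaussian. Kargin (2005) built a method for high-dimensional American options on this fact. At each date the value function is replaced by a sum of Gaussians, whose centers and precision matrices are found by a greedy search. His theorem says that if a function is within $\eps$ of a combination of unit-norm Gaussians whose coefficients have absolute sum $K$, then $n$ steps of the search reach an error $\eps+O(K/\sqrt n)$.\footnote{Bounds of this type go back to Maurey (see Pisier 1981), Jones (1992) and Barron (1993). A sharper form is in Barron, Cohen, Dahmen, and DeVore (2008).} The dimension does not appear in this bound.

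It may, however, be hidden in $K$. How large is $K$ for an actual option? And if it is large, could a shorter sum succeed by using huge coefficients that cancel? There is room for such a hope. A single Gaussian has about $d^2/2$ parameters, and it can couple every asset with every other.

We answer both questions for Kargin's own benchmark, the put on the minimum, when the assets are independent and identically distributed and their number $d$ grows. Expand the value function into effects of single assets, of pairs, of triples, and so on. With $d^{\beta}$ Gaussians, $k<\beta<k+1$, one can reproduce the effects of up to $k$ assets. We show that asymptotically nothing more can be reproduced. For the American put with positive interest this gives a staircase of relative errors: 40\% with slightly more than $d$ terms, 20\% with $d^2$, 11\% with $d^3$, and so on. It also gives the exact exponent of $K$. For the European put it gives a rate that is slower than $n^{-1/2}$ and that degenerates as maturity approaches. The basket put is harder still. Its payoff at the money needs at least $\exp(cd^{4/15})$ Gaussians for relative error $d^{-1/5}$.

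Would another shape of basis function help? It would not. The lower bounds hold for sums $\sum_jF_j(p_j(x))$ with arbitrary functions $F_j$ and arbitrary polynomials $p_j$ of fixed degree. This covers the sigmoids, sinusoids and hinges that Kargin mentions as alternatives, and all radial and elliptical basis functions. For the put on the minimum the degree may even be $o(\ln d)$, and in the American case this restriction is sharp.

Earlier work on option values has mostly produced upper bounds. Deep networks approximate them with size polynomial in the dimension and the accuracy.\footnote{See Grohs, Hornung, Jentzen, and von Wurstemberger (2023), Elbr\"achter, Grohs, Jentzen, and Schwab (2022), and, for optimal stopping, Gonon (2024).} The closest lower bounds come from other fields. Safran, Reichman, and Valiant (2024) show that a network with one hidden layer needs width $\Omega(d^k)$ to approximate the maximum on a cube to accuracy $d^{-\Theta(k)}$. Their terms are ridge functions with exponentially bounded weights.\footnote{For exponential lower bounds against ridge functions see Eldan and Shamir (2016), Daniely (2017), and, under Gaussian measure, Bortolotto, Ganacim, and Oliveira (2026). Their targets are functions of one quadratic form, and so are single terms in our sense.} Wei, Wu, Liu, and Liu (2026) allow arbitrary Gaussians and arbitrary coefficients. They prove exponential lower bounds for tensor powers of a non-Gaussian quantum state, and they leave the exact rates open. Our targets are not products, our class of terms is larger than both of these, and for the put on the minimum our upper and lower bounds meet.

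Like Wei et al., we use a rank argument. Ours is an $L^2$ version of the method of partial derivatives from algebraic complexity (Nisan and Wigderson 1997; Kayal 2012). The idea of restricting the derivatives to a random subspace is taken from Garg, Kayal, and Saha (2020).

Section~2 fixes the model and the notation. Section~3 proves the inequality behind all the lower bounds. Section~4 treats the put on the minimum, Section~5 treats the basket, and Section~6 lists what remains open.

\section{Option Pricing and Gaussian Expansions}

The assets are
\[
S_i(t)=S_0\exp\{(r-\sigma^2/2)t+\sigma W_i(t)\},\qquad i=1,\dots,d,
\]
with independent Brownian motions $W_i$ and $\sigma>0$. The strike $X$, the maturity $T$, the date $t\in(0,T]$ and the model parameters are fixed as $d\to\infty$. The factors are the standardized log-prices $x_i=-W_i(t)/\sqrt t$. Their law is the standard Gaussian measure $\gamma$. Norms and inner products are those of $L^2(\gamma)$ unless indicated otherwise,\footnote{Kargin does not specify the measure in his $L^2$-norm. Put values are not square integrable against Lebesgue measure, and his grids are Gaussian.} and $\sd(f)=\|f-\E f\|$.

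Let $\mathcal G_N$ be the closure of the set of linear combinations of $N$ Gaussians $\exp\{-(x-c)'B(x-c)\}$, with $B$ positive definite. Let $\mathcal P_N^\ell$ be the closure of the set of sums
\begin{equation}\label{class}
g(x)=\sum_{j=1}^N F_j(p_j(x)),\qquad \deg p_j\le \ell,
\end{equation}
in which each term is square integrable. For $\ell\ge2$ we have $\mathcal G_N\subset\mathcal P_N^\ell$. We write $E_N(f)$ for the distance from $f$ to the class, and $N(f,\eps)$ for the least $N$ with $E_N(f)\le\eps\,\sd(f)$. The upper bounds are proved for $\mathcal G_N$ and the lower bounds for $\mathcal P_N^\ell$, so Theorems \ref{am}, \ref{eu} and \ref{basket} hold for either class.

Let $H_\alpha$ be the orthonormal Hermite polynomials, so that $\partial_iH_\alpha=\sqrt{\alpha_i}H_{\alpha-e_i}$. The \emph{level} $f_m$ of $f$ is its projection on the $H_\alpha$ with exactly $m$ non-zero indices. It collects the effects of $m$ assets in the decomposition of Hoeffding (1948). The symbols $f_{\le k}$ and $f_{>k}$ denote sums of levels.

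If $x$ and $x'$ are standard Gaussian vectors with coordinatewise correlation $\rho$, put $U_\rho f(x)=\E[f(x')\mid x]$. Then $U_\rho H_\alpha=\rho^{|\alpha|}H_\alpha$. A European option with payoff $P$, written in the factors of date $T$, is worth $e^{-r(T-t)}U_\rho P$ at date $t$, where $\rho=\sqrt{t/T}$. We use three standard forms of hypercontractivity (O'Donnell 2014, Chapters 9--11):
\begin{equation}\label{hyper}
\|U_\rho f\|\le\|f\|_{1+\rho^2},\qquad
\E f(x)f(x')\le\|f\|_{1+|\rho|}^2,\qquad
\|\chi\|_p\le(p-1)^{D/2}\|\chi\|.
\end{equation}
In the last one $p\ge2$ and $\chi$ is a polynomial of degree at most $D$.

The upper bounds rest on a familiar device (compare Mhaskar 1996).

\begin{lemma}\label{poly}
If a finite set $\Lambda$ of multi-indices is closed under decreasing any index, then the span of $\{H_\alpha:\alpha\in\Lambda\}$ lies in $\mathcal G_{|\Lambda|}$.
\end{lemma}

\textbf{Proof}: The span of the Gaussians $\exp(s\,\alpha\cdot x-s|x|^2)$, $\alpha\in\Lambda$, contains $e^{-s|x|^2}\prod_i((e^{sx_i}-1)/s)^{\alpha_i}$ for each $\alpha\in\Lambda$. These functions tend to the monomials $x^\alpha$ as $s\downarrow0$. QED.

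\section{A Correlation Inequality}

Here is the idea. Move the market along a $q$-dimensional family of scenarios, and record the cross-sensitivities $\partial_Ig=\prod_{i\in I}\partial_i\,g$ for all sets $I$ of $m$ assets. By the chain rule, the sensitivities of one term of (\ref{class}) span a space whose dimension does not depend on $d$. The sensitivities of a sufficiently non-linear $m$-asset effect are nearly orthogonal, and there are $\binom dm$ of them.

\begin{theorem}\label{corr}
Let $m\le d$, $L$, $D$, $\ell$ and $q$ be positive integers with
\[
q\ge\max(D,8m),\qquad (q/(2Lm))^L\ge d.
\]
Let $\psi$ be a symmetric polynomial in $m$ variables, of degree at most $D$, whose Hermite expansion contains only $H_\alpha$ with all $\alpha_i>L$. Put $\Psi=\sum_{|I|=m}\psi(x_I)$. Then, with an absolute constant $C$, every $g\in\mathcal P_N^\ell$ satisfies
\begin{equation}\label{main}
\langle g,\Psi\rangle^4\le (Cq)^{2m}\,e^{16D^2/q}\binom{q+m\ell}{q}\,\frac{N}{\binom dm}\,\|g\|^4\|\Psi\|^4 .
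\end{equation}
\end{theorem}

\textbf{Proof of Theorem \ref{corr}}: Both sides are continuous in $g$, and smooth compactly supported functions are dense in $L^2$ of the law of $p_j$. So we may assume that $g$ has the form (\ref{class}) with $F_j\in C_c^\infty$.

Obtain $\chi$ from $\psi$ by replacing each $H_\alpha$ with $H_{\alpha-(1,\dots,1)}/\sqrt{\alpha_1\cdots\alpha_m}$. Then $\|\chi\|\le\|\psi\|$, all Hermite indices of $\chi$ are at least $L$, and integration by parts gives $\langle g,\psi(x_I)\rangle=\langle\partial_Ig,\chi(x_I)\rangle$.

Let $G$ be a $d\times q$ matrix of independent standard normals. Let $y,y'$ be independent points with the uniform law $\mu$ on the unit sphere of $\mathbb R^q$, and put $\tau=y\cdot y'$. Given $y$ and $y'$, the vectors $Gy$ and $Gy'$ are standard Gaussian with correlation $\tau$. We have $\E\tau^{2i}\le(2i-1)!!/q^i\le(i/q)^i$, and hence $\E e^{s|\tau|}\le2e^{s^2/2q}$.

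Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto polynomials of degree at most $D$. Define two matrices, with rows indexed by $I$ and taking values in the range of $\Pi$:
\[
A_I=\Pi\,[\,y\mapsto(\partial_Ig)(Gy)\,],\qquad B_I(y)=\chi((Gy)_I).
\]
Since $\Pi B_I=B_I$, we have $\langle g,\Psi\rangle=\E\sum_I\langle A_I,B_I\rangle_\mu$. If $A$ always has rank at most $R$, H\"older's inequality for the Schatten norms $\|\cdot\|_{S_p}$, followed by H\"older's inequality in $G$, gives
\begin{equation}\label{holder}
\langle g,\Psi\rangle^4\le R\,\bigl(\E\|A\|_{S_2}^2\bigr)^2\,\E\|B\|_{S_4}^4 .
\end{equation}
We bound the three factors in turn.

\emph{The rank.} By the chain rule, $\partial_IF_j(p_j)$ is a sum over $i=1,\dots,m$ of $F_j^{(i)}(p_j)$ times a polynomial of degree at most $m\ell$. After the substitution $x=Gy$, these polynomials have only $q$ variables. So we may take $R=Nm\binom{q+m\ell}{q}$.

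\emph{The norm of $A$.} Let $\Pi(y,y')$ be the kernel of $\Pi$, and put $\lambda_j=\E[\Pi(y,y')\tau^j]$. For a smooth $w=\sum w_\alpha H_\alpha\in L^2(\gamma)$,
\[
\E\|\Pi[w(G\,\cdot)]\|_\mu^2=\sum_\alpha w_\alpha^2\lambda_{|\alpha|}.
\]
In particular $0\le\lambda_j\le1$. Since $\sum_{|I|=m}\prod_{i\in I}\alpha_i\le|\alpha|^m$, it follows that
\[
\E\|A\|_{S_2}^2\le\|g\|^2\sup_{j\ge0}\,(j+m)^m\lambda_j .
\]
For $j\le8^8q$ the expression under the supremum is at most $(2\cdot8^8q)^m$. For larger $j$ we use three facts. First, by rotation invariance $|\Pi(y,y')|\le\operatorname{rank}\Pi\le\binom{q+D}{q}\le4^q$. Second, the density of $\tau$ is at most $\sqrt q\,(1-\tau^2)^{(q-3)/2}$. Third, $|\tau|^j\le e^{-j(1-\tau^2)/2}$. Maximizing over $1-\tau^2$, we get
\[
\lambda_j\le4^q\cdot2\sqrt q\,(q/j)^{(q-3)/2}\le8^q(q/j)^{q/4}\le(q/j)^{q/8}\le(q/j)^m .
\]
Therefore $\E\|A\|_{S_2}^2\le(2\cdot8^8q)^m\|g\|^2$.

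\emph{The norm of $B$.} We have $\|B\|_{S_4}^4=\sum_{I,I'}\langle B_I,B_{I'}\rangle_\mu^2$. With $x=Gy$ and $x'=Gy'$,
\[
\E\langle B_I,B_{I'}\rangle_\mu^2=\E\,\chi(x_I)\chi(x'_I)\chi(x_{I'})\chi(x'_{I'}).
\]
Let $J=I\cap I'$, $j=m-|J|$, and $v(x_J)=\E[\chi(x_I)^2\mid x_J]$. Condition on $\tau$, $x_J$ and $x'_J$. The products $\chi(x_I)\chi(x'_I)$ and $\chi(x_{I'})\chi(x'_{I'})$ are then independent. Each has mean at most $|\tau|^{Lj}(v(x_J)v(x'_J))^{1/2}$ in absolute value, because $\chi$ contains only Hermite degrees at least $Lj$ in the remaining $j$ variables. By (\ref{hyper}) and Jensen's inequality,
\[
\E[v(x_J)v(x'_J)\mid\tau]\le\|v\|_{1+|\tau|}^2\le\|\chi\|_{2+2|\tau|}^4\le e^{4D|\tau|}\|\psi\|^4 .
\]
For a given $I$, at most $\binom mjd^j$ sets $I'$ give a given $j$. Hence
\[
\E\|B\|_{S_4}^4\le\binom dm\|\psi\|^4\;\E\bigl[e^{4D|\tau|}(1+d\tau^{2L})^m\bigr].
\]
The $L^{2m}$-norm of $1+d\tau^{2L}$ is at most $1+d(2Lm/q)^L\le2$. By the Cauchy--Schwarz inequality, the last expectation is at most $2^{m+1}e^{16D^2/q}$.

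Substitute the three bounds in (\ref{holder}) and use $\|\Psi\|^2=\binom dm\|\psi\|^2$. QED.

What matters in (\ref{main}) is that the right side involves only the norm of the whole sum $g$. Cancellation among the terms, however violent, cannot defeat it.

\section{Lower and Upper Bounds for the Put on the Minimum}

The option pays $(X-\min_iS_i)^+$. Define
\begin{equation}\label{weights}
w_m=\frac2m\sum_{j\ge m}\frac{2^{-j}}j,\qquad \eps_k^2=\frac6{\pi^2}\sum_{m>k}w_m .
\end{equation}
Then $\eps_k^2\sim(24/\pi^2)\,2^{-k}k^{-2}$, and the first values are as follows.
\begin{center}
\begin{tabular}{c|ccccccccc}
$k$&0&1&2&3&4&5&6&7&8\\ \hline
$\eps_k$&1&.397&.200&.110&.064&.039&.024&.015&.0096
\end{tabular}
\end{center}
In the next two theorems $k\ge0$ is a fixed integer, $N=d^{\beta+o(1)}$ with $k<\beta<k+1$, and $2\le\ell=o(\ln d)$.

\begin{theorem}\label{am}
Let $r>0$, and let $f$ be the value of the American put on the minimum at a date $t\in(0,T]$. Then $\sd(f)=d^{-o(1)}$ and
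\[
E_N(f)/\sd(f)\to\eps_k .
\]
Consequently, if $k\ge1$ and $\eps_k<\eps<\eps_{k-1}$, then $N(f,\eps)=d^{k+o(1)}$.
\end{theorem}

\begin{theorem}\label{eu}
Let $f$ be the value of the European put on the minimum at a date $t\in(0,T)$, and let $\eta=(T-t)/(T+t)$. Then
\[
E_N(f)\sim\|f_{>k}\|=d^{-(k+1)\eta/2+o(1)} .
\]
\end{theorem}

Remark: Let $k$ grow. In the American case no bound polynomial in $d$ and in the reciprocal of the absolute error can hold. In the European case, a bound $E_N(f)\le Cd^AN^{-\alpha}$ for all $d$ and $N$ forces $\alpha\le\eta/2<1/2$.

Theorem \ref{eu} also describes the continuation values of a Bermudan put with fixed exercise dates and $r>0$, if $T$ is read as the next exercise date. Indeed, at that date it is optimal to exercise whenever $\min_iS_i\le X(1-e^{-r\Delta})$, where $\Delta$ is the gap to the following date. This condition fails with probability exponentially small in $d$.

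Now let $K(f,\eps)$ be the infimum of $\sum|a_i|$ over combinations $\sum a_i\phi_i$ of unit-norm Gaussians that are within $\eps\,\sd(f)$ of $f$. This is the constant in Kargin's theorem.

\begin{corollary}\label{K}
For the American value in Theorem \ref{am}, $k\ge1$ and $\eps_k<\eps<\eps_{k-1}$, we have $K(f,\eps)=d^{k/2+o(1)}$.
\end{corollary}

Thus the greedy guarantee, which asks for about $K^2$ terms, has the best possible exponent. The growth with $d$ is due to the basis, and a better search would not remove it. The basis does become adequate once the degree $\ell$ passes $\ln d$.

\begin{proposition}\label{degree}
If $\ell/\ln d\to\infty$, then the American value in Theorem \ref{am} is within $o(\sd(f))$ of a single term $F(p(x))$ with $\deg p\le\ell$.
\end{proposition}

We begin the proofs by computing the levels. Write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. Let $M=\max_ix_i$. The payoff at any positive date has the form $P=(X-ae^{-bM})^+$ with constants $a,b>0$. Define $u_0$ by $ae^{-bu_0}=X$ and $u_d$ by $\bar\Phi(u_d)=1/d$, so that $u_d^2\sim2\ln d$. Put
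\[
u=u_d+z/u_d,\qquad \lambda=d\,\bar\Phi(u),\qquad s_d=ab\,e^{-bu_d}/u_d=d^{-o(1)} .
\]
Then
\begin{equation}\label{layer}
P=s_d\int1\{M>u\}\,d\nu(z),\qquad d\nu=e^{-bz/u_d}1\{u>u_0\}\,dz .
\end{equation}

For fixed $z$ we have $\lambda\to e^{-z}$. The hazard rate $\phi/\bar\Phi$ is at least $\max(u,0)$. For large $d$ this gives $\lambda\le e^{-z}$ when $z\ge0$, and $\lambda\ge e^{|z|/4}$ when $z<0$ and $u>u_0$. Hence, for each $c\ge1/2$,
\begin{equation}\label{env}
\lambda^ce^{-\lambda/4}\,d\nu\le C_c\,e^{-|z|/8}\,dz .
\end{equation}
This will justify all passages to the limit. We also note that $\Phi(u)^{d-m}\le e^{-\lambda/2}$ for $d\ge2m$, and that
\begin{equation}\label{sdind}
\sd(1\{M>u\})\le\min(\lambda,e^{-\lambda})^{1/2}\le2\lambda^{1/2}e^{-\lambda/4}.
\end{equation}

\begin{lemma}\label{levels}
Fix $\rho\in(0,1]$ and $m\ge1$. Let $f=U_\rho P$ and $\eta=(1-\rho^2)/(1+\rho^2)$.

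(a) If $\rho=1$, then $\|f_m\|^2/s_d^2\to w_m$ and $\sd(f)^2/s_d^2\to\sum_jw_j=\pi^2/6$.

(b) If $\rho<1$, then $\|f_m\|$ and $\|f_{\ge m}\|$ are both $d^{-m\eta/2+o(1)}$.

(c) There is $\delta=\delta(\rho)>0$ with the following property. Let $L=\lfloor\delta\ln d\rfloor$ and $n=\lceil\omega\ln d\rceil$, where $\omega\to\infty$. Let $f'_m$ be the projection of $f_m$ on the $H_\alpha$ whose non-zero indices all lie in $(L,n]$. Then $\|f_m-f'_m\|=o(\|f_m\|)$.
\end{lemma}

\textbf{Proof}: Let $h_u=1_{(u,\infty)}-\bar\Phi(u)$. Since $1\{M\le u\}=\prod_i(\Phi(u)-h_u(x_i))$, we have $f_m=\sum_{|I|=m}\psi_m(x_I)$ with
\begin{equation}\label{kernel}
\psi_m=(-1)^{m+1}s_d\int\Phi(u)^{d-m}(U_\rho h_u)^{\otimes m}\,d\nu .
\end{equation}
Therefore
\begin{equation}\label{normm}
\|f_m\|^2=\binom dms_d^2\iint(\Phi(u)\Phi(u'))^{d-m}\langle h_u,U_{\rho^2}h_{u'}\rangle^m\,d\nu\,d\nu' .
\end{equation}
Put $\kappa=1/(1+\rho^2)=(1+\eta)/2$. By (\ref{hyper}), $\|U_\rho h_u\|\le(\lambda/d)^\kappa$.

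(a) Here $d\langle h_u,h_{u'}\rangle$ tends to $\min(e^{-z},e^{-z'})$. By (\ref{env}) and dominated convergence, $\|f_m\|^2/s_d^2$ tends to
\[
\frac1{m!}\int_0^\infty\!\!\int_0^\infty e^{-\lambda-\lambda'}\min(\lambda,\lambda')^m\frac{d\lambda\,d\lambda'}{\lambda\lambda'}
=\frac2m\int_1^\infty\frac{ds}{s(1+s)^m}=w_m .
\]
In the same way, using (\ref{sdind}), the ratio $\sd(f)^2/s_d^2$ tends to the double integral with $\min(\lambda,\lambda')^m/m!$ replaced by $e^{\min(\lambda,\lambda')}-1$. This integral equals $\sum_jw_j$. It is also the variance of the Gumbel law, which is $\pi^2/6$.

(b) Let $v=\|U_\rho h_u\|^2\le\Phi(u)\bar\Phi(u)$. The levels $m$ and higher of $U_\rho1\{M>u\}$ have squared norm
\[
\sum_{j\ge m}\binom djv^j\Phi(u)^{2(d-j)}\le\binom dmv^m(\Phi(u)^2+v)^{d-m}\le d^m(\lambda/d)^{2\kappa m}e^{-\lambda/2}.
\]
Minkowski's inequality and (\ref{env}) give $\|f_{\ge m}\|\le Cs_dd^{-m\eta/2}$.

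For the lower bound, note that the inner product in (\ref{normm}) is non-negative, because $h_u$ and $h_{u'}$ are increasing. For $z,z'\in[0,1]$ it is at least the mass of the square $[u_d+1,u_d+2]^2$ under the normal law with correlation $\rho^2$, minus $d^{-2}$. This is $d^{-2\kappa+o(1)}$. Restricting (\ref{normm}) to such $z,z'$ finishes (b).

(c) Let $Q_{\le L}$ and $Q_{>n}$ be the projections on Hermite degrees at most $L$ and above $n$ in one variable. By (\ref{kernel}),
\begin{equation}\label{window}
\|f_m-f'_m\|\le m\,d^{m/2}s_d\int e^{-\lambda/2}(\lambda/d)^{\kappa(m-1)}\bigl(\|Q_{\le L}U_\rho h_u\|+\|Q_{>n}U_\rho h_u\|\bigr)\,d\nu .
\end{equation}
Take $\delta=1/(1+\rho^2/4)-\kappa$. By (\ref{hyper}),
\[
\|Q_{\le L}U_\rho h_u\|\le2^L\|U_{\rho/2}h_u\|\le2^L(\lambda/d)^{\kappa+\delta}.
\]
So the low degrees contribute $O(s_dd^{-m\eta/2-\delta/4})$ to (\ref{window}), which is $o(\|f_m\|)$.

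If $\rho<1$, then $\|Q_{>n}U_\rho h_u\|\le\rho^n\|h_u\|$, and $\rho^n$ is smaller than any power of $d$. If $\rho=1$, use the fact that the derivative of a normal orthant probability in the correlation is the density at the corner (Plackett 1954):
\[
(1-e^{-1})\|Q_{>n}h_u\|^2\le\langle h_u,(1-U_{1-1/n})h_u\rangle
=\int_{1-1/n}^1\frac{e^{-u^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds\le\frac{e^{-u^2/2}}{\sqrt n}.
\]
For fixed $z$ the right side is $O(u_d/(d\sqrt n))=o(1/d)$. Also $\|Q_{>n}h_u\|^2\le\lambda/d$ for all $z$. By dominated convergence the high degrees contribute $o(s_d)$. QED.

\medskip
\textbf{Proof of Theorems \ref{am} and \ref{eu}}: We first show that for $f=U_\rho P$ and any fixed $\rho\in(0,1]$,
\begin{equation}\label{anova}
E_N(f)\sim\|f_{>k}\| .
\end{equation}
Use Lemma \ref{levels} with $\omega=(\ln d)/\ell$. Let $\bar f$ be the projection of $f_{\le k}$ on the $H_\alpha$ with all indices at most $n$. Then $\|f_{\le k}-\bar f\|=o(\|f_{>k}\|)$. For $\rho=1$ this follows from (a) and (c). For $\rho<1$ it follows from (b), since the left side is at most $\rho^nX$. By Lemma \ref{poly}, $\bar f\in\mathcal G_{N'}$ with $N'=d^{k+o(1)}$. This proves the upper bound in (\ref{anova}).

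For the lower bound, fix $m>k$ and apply Theorem \ref{corr} to $\Psi=f'_m$ with
\[
D=mn,\qquad q=\lceil\omega^3\ln d\rceil .
\]
Its hypotheses hold for large $d$, because $q/D$ and $q/L$ tend to infinity and $L\sim\delta\ln d$. Moreover $q=O(\ln^4d)$, $D^2/q=O(\omega^{-1}\ln d)$, and
\[
\ln\binom{q+m\ell}{q}=O(\ell\ln\omega)=o(\ln d).
\]
So the first three factors in (\ref{main}) are $d^{o(1)}$.

Now let $g\in\mathcal P_N^\ell$ satisfy $\|f-g\|\le2\|f_{>k}\|$. The function $g-\bar f$ belongs to $\mathcal P^\ell_{N+N'}$ and has norm $O(\|f_{>k}\|)$. Since $\bar f$ is orthogonal to $f'_m$,
\[
|\langle g,f'_m\rangle|=|\langle g-\bar f,f'_m\rangle|\le d^{(\beta-m)/4+o(1)}\|f_{>k}\|\,\|f'_m\| .
\]
For fixed $m_0$, test $f-g$ against $\Psi=\sum_{k<m\le m_0}f'_m$. Since $\langle f,\Psi\rangle=\|\Psi\|^2$, we get
\[
\|f-g\|\ge\|\Psi\|-o(\|f_{>k}\|).
\]
By Lemma \ref{levels}, $\liminf\|\Psi\|/\|f_{>k}\|$ tends to $1$ as $m_0\to\infty$. This proves (\ref{anova}). Together with (b) and $\rho^2=t/T$, it proves Theorem \ref{eu}.

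Now let $f$ be the American value, and let $P$ be the exercise value at date $t$. In view of (\ref{anova}) and (a), Theorem \ref{am} will follow from
\begin{equation}\label{gap}
\|f-P\|=o(s_d).
\end{equation}
Let $Y=\min_iS_i(t)=ae^{-bM}$. We claim that $0\le f-P\le CY^{3/2}\sqrt{\ln d}$. For $Y>X/2$ this follows from $f\le X$. Otherwise define $s$ by $Xe^{-rs}=X-Y$, so that $s\le CY$. Exercise after a delay longer than $s$ has discounted payoff at most $X-Y=P$. During the delay $s$, the discounted minimum stays above $Y(1-\sigma^2s/2-\sigma W^*)$, where
\[
W^*=\max_i\sup_{s'\le s}|W_i(t+s')-W_i(t)| .
\]
So every stopping rule has discounted payoff at most $P+Y(\sigma^2s/2+\sigma W^*)$. The conditional mean of $W^*$ is at most $C\sqrt{s\ln d}$, and the claim follows.

Finally, $\Pr(M<u_d-1)\le\exp(-e^{u_d/4})$ and $\E Y^6\le\E S_1(t)^6$. Splitting at $M=u_d-1$ and using the Cauchy--Schwarz inequality, we obtain $\E Y^3\le Ce^{-3bu_d}$. Thus $\|f-P\|=O(u_de^{-3bu_d/2})$, which gives (\ref{gap}). QED.

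\medskip
\textbf{Proof of Corollary \ref{K}}: By Maurey's lemma, a combination of unit vectors whose coefficients have absolute sum $K$ is within $K/\sqrt N$ of a combination of $N$ of them. Taking $\eps<\eps'<\eps_{k-1}$, we get $N(f,\eps')\le K(f,\eps)^2d^{o(1)}$. This is the lower bound.

For the upper bound put $s=1/\ln d$ and $\rho_d=\sqrt{1-s^2}$. Apply Lemma \ref{levels}(c) to $P$ with $\omega=\sqrt{\ln d}$. Since $ns^2\to0$, it gives $\|U_{\rho_d}P_{\le k}-P_{\le k}\|=o(s_d)$. So $U_{\rho_d}P_{\le k}$ is within $(\eps_k+o(1))\sd(f)$ of $f$. In one variable,
\[
U_{\rho_d}h_u(x)=\int_u^\infty s^{-1}\phi\bigl((v-\rho_dx)/s\bigr)\,dv-\bar\Phi(u).
\]
The integrand is a Gaussian in $x$ with norm at most $(\phi(v)/s)^{1/2}$. For $u>u_0$ we have $\int_u^\infty\phi^{1/2}\le C\bar\Phi(u)^{1/2}$. Hence $U_{\rho_d}h_u$ is a signed mixture of unit-norm Gaussians and the constant $1$, with total weight at most $C(\lambda/(sd))^{1/2}$. Norms multiply under tensor products. By (\ref{kernel}) and (\ref{env}), $U_{\rho_d}P_m$ is a mixture of total weight at most $\binom dmd^{-m/2+o(1)}$, and $P_0\le X$. Mixtures are limits of finite sums with no greater weight, and Gaussians that are constant in some variables are limits of proper ones. Summing over $m\le k$ completes the proof. QED.

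\medskip
\textbf{Proof of Proposition \ref{degree}}: We may assume that $\ell$ is even. Put
\[
p(x)=\sum_i(x_i+2u_d)^\ell,\qquad Z=u_d(M-u_d),\qquad \tilde Z=u_d(p^{1/\ell}-3u_d).
\]
The variables $Z$ are tight, and all $x_i+2u_d$ are positive with probability tending to one. If they are positive and $|Z|\le A$, then for large $d$
\[
1\le\frac{p(x)}{(M+2u_d)^\ell}\le\sum_ie^{-2u_d(M-x_i)}\le e^{2A}\sum_ie^{2u_d(x_i-u_d)}1\{x_i\le u_d+A/u_d\}.
\]
The last sum has mean $O(e^A)$, because $\phi(x)\le\phi(u_d)e^{-u_d(x-u_d)}$. Thus $\tilde Z-Z$ is $O(u_d^2/\ell)$ in probability, and it tends to zero.

Now restrict $\nu$ in (\ref{layer}) to $[-A,A]$. By (\ref{env}) and (\ref{sdind}), this changes $P$ by a constant plus a function of norm $O(s_de^{-A/8})$. What remains is $s_d$ times a function of $Z$ that is bounded and Lipschitz, uniformly in $d$. Replace $Z$ by $\tilde Z$, which is a function of $p$. Then let $A\to\infty$ and use (\ref{gap}). QED.

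\section{Application to the Basket Put}

The basket put pays $(X-d^{-1}\sum_iS_i(T))^+$. We take it at the money forward, $X=S_0e^{rT}$. Its payoff is the first function that the backward recursion must expand, and its European value is the first continuation value. In this section the order $m$ in Theorem \ref{corr} grows with $d$.

\begin{theorem}\label{basket}
Fix $\ell\ge2$, and let $f$ be the European value of this option at a date $t\in(0,T]$. There are positive constants $c$, $C$ and $\eps_*$, depending on $\ell,\sigma,t,T$, such that the following holds for all large $d$.

(a) If $t=T$ and $d^{-1/5}\le\eps\le\eps_*$, then
\[
c\,\eps^{-4/3}\ln d\le\ln N(f,\eps)\le C\,\eps^{-4/3}\ln d .
\]

(b) If $t<T$ and $\exp(-d^{1/4})\le\eps\le\eps_*$, then
\[
c\ln(1/\eps)\ln d\le\ln N(f,\eps)\le C\ln(1/\eps)\ln d .
\]
\end{theorem}

\textbf{Proof of Theorem \ref{basket}}: Let $b=\sigma\sqrt T$, $\rho=\sqrt{t/T}$, and
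\[
h(x)=\frac{e^{-bx-b^2/2}-1}{\sqrt{e^{b^2}-1}},\qquad Z=\frac1{\sqrt d}\sum_ih(x_i).
\]
Up to a positive factor, which does not affect $N(f,\eps)$, we have $f=U_\rho Z^-$ with $Z^-=\max(-Z,0)$. Let $\theta=\|U_\rho h\|\in(0,1]$. It equals $1$ only for $t=T$. For a centered function $v$ of one variable put
\[
e_m(v)=\sum_{|I|=m}\prod_{i\in I}v(x_i),
\]
and let $\hat e_m$ be $e_m(U_\rho h)$ divided by its norm.

\emph{The levels of $f$.} Let $c_m$ be the Hermite coefficients of $z^-$ on the line. For $m\ge2$ put
\[
\bar c_m=\frac1{2\pi\sqrt{m!}}\int|\xi|^{m-2}e^{-\xi^2/2}\,d\xi\asymp m^{-5/4}.
\]
We will use the identity
\[
z^-=-\frac z2+\frac1{2\pi}\int(1-\cos\xi z)\,\xi^{-2}\,d\xi .
\]
It shows that $c_m=-i^m\bar c_m$ for even $m\ge2$, and $c_m=0$ for odd $m\ge3$. We claim that
\begin{equation}\label{blevels}
\|f_m-c_m\theta^m\hat e_m\|\le C\,\bar c_m\theta^m\,m^{3/2}d^{-1/2},\qquad 2\le m\le d^{0.3}.
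\end{equation}

Put $\varphi(s)=\E e^{ish}$ and $v_s=U_\rho e^{ish}-\varphi(s)$. With $s=\xi/\sqrt d$, the same identity gives
\[
f_m=-\frac1{2\pi}\int\varphi(s)^{d-m}e_m(v_s)\,\xi^{-2}\,d\xi .
\]
Replace $\varphi(s)^{d-m}$ by $e^{-\xi^2/2}$ and $v_s$ by $isU_\rho h$. The integral becomes $(1+O(m^2/d))\,c_m\theta^m\hat e_m$. To estimate the change, note that
\[
\|v_s-isU_\rho h\|\le Cs^2,\qquad \ln\varphi(s)=-s^2/2+O(|s|^3)\ \text{ near }0 .
\]
For $|\xi|\le d^{1/6}$ the integrand therefore changes by a relative amount $O((|\xi|^3+m|\xi|)/\sqrt d)$ in norm. Averaged with the weight $|\xi|^{m-2}e^{-\xi^2/2}$, this is $O(m^{3/2}/\sqrt d)$.

For $|\xi|>d^{1/6}$ use $\|e_m(v_s)\|\le d^{m/2}$ and $|\varphi(s)|\le e^{-c\min(s^2,1)}$. The second bound holds because $h(x_1)$ has a density. Since $m\le d^{0.3}$, this range contributes $O(\exp(-cd^{1/3}))$ both before and after the replacement, which is negligible. This proves (\ref{blevels}). The case $m=2$ shows that $c\le\sd(f)\le\|f\|\le1$.

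\emph{Upper bounds.} If $t<T$, truncating $f$ at total Hermite degree $n$ costs at most $\rho^n$. By Lemma \ref{poly} it takes at most $(d+1)^n$ Gaussians. This gives the upper bound in (b).

For $t=T$ we use the non-uniform Berry--Esseen bound (Petrov 1975, Chapter V):
\[
|\Pr(Z\le z)-\Phi(z)|\le Cd^{-1/2}(1+|z|)^{-3}.
\]
It shows that $\|f\|^2$, $\langle f,\hat e_0\rangle$ and $\langle f,\hat e_1\rangle$ are within $O(d^{-1/2})$ of $\sum_mc_m^2$, $c_0$ and $c_1$, respectively. Together with (\ref{blevels}), for $n\le d^{0.3}$ this gives
\[
\Bigl\|f-\sum_{m\le n}c_m\hat e_m\Bigr\|^2=\sum_{m>n}c_m^2+O\Bigl(\frac{\ln d}{\sqrt d}\Bigr)=O\Bigl(n^{-3/2}+\frac{\ln d}{\sqrt d}\Bigr).
\]
The approximant is a combination of the functions $\exp(-b\sum_{i\in I}x_i)$ with $|I|\le n$. There are at most $(d+1)^n$ of them, and each is a limit of Gaussians. Taking $n$ of order $\eps^{-4/3}\le d^{4/15}$ gives the upper bound in (a).

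\emph{Lower bounds.} Let $L=20(\ell+2)$. Every Hermite coefficient of $U_\rho h$ of positive degree is non-zero. So we can write
\[
U_\rho h/\theta=\zeta H_{L+1}+v,\qquad v\perp H_{L+1},\quad 0<\zeta^2<1 .
\]
Expanding the products gives an orthogonal decomposition $\hat e_m=\sum_j\Psi_{m,j}$. Here $\Psi_{m,j}$ is a multiple of the sum of
\begin{equation}\label{terms}
\prod_{i\in I}H_{L+1}(x_i)\prod_{i\in I'}v(x_i)
\end{equation}
over disjoint sets with $|I|=j$ and $|I'|=m-j$. The numbers $\|\Psi_{m,j}\|^2$ are the binomial probabilities with parameters $m$ and $\zeta^2$. We claim that for large $d$, $1\le j\le m\le d^{0.3}$, and $g$ of the form (\ref{class}),
\begin{equation}\label{bcorr}
|\langle g,\Psi_{m,j}\rangle|\le3^{m/2}(Nd^{-j/25})^{1/4}\|g\|\,\|\Psi_{m,j}\| .
\end{equation}

Choose a uniformly random set $J$ of $\lfloor d/2\rfloor$ assets. Let $\Psi^J$ be the part of $\Psi_{m,j}$ made of the terms (\ref{terms}) with $I\subset J$ and $I'\cap J=\emptyset$. Each term is kept with the same probability $p\ge3^{-m}$. The terms are orthogonal and have equal norms, so
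\[
\E_J\Psi^J=p\,\Psi_{m,j},\qquad \|\Psi^J\|^2=p\,\|\Psi_{m,j}\|^2 .
\]
Fix the variables outside $J$. Then $g$ is still of the form (\ref{class}), and $\Psi^J$ is a multiple of $e_j(H_{L+1})$ in the variables of $J$. Apply Theorem \ref{corr} in dimension $\lfloor d/2\rfloor$, with order $j$, $D=(L+1)j$ and $q=\lceil2Lj\,d^{1/L}\rceil$. The coefficient of $N\|g\|^4\|\Psi\|^4$ in (\ref{main}) is at most
\[
(Cj\,d^{1/L})^{2j}\,(Cd^{1/L})^{j\ell}\,(3j/d)^j\le(C'j^3d^{-19/20})^j\le d^{-j/25}.
\]
Integrate over the fixed variables with the Cauchy--Schwarz inequality, and then average over $J$. This gives (\ref{bcorr}).

Put $\Psi_m=\sum_{j\ge\zeta^2m/2}\Psi_{m,j}$. There is a constant $n_1\ge2$ such that $\langle\hat e_m,\Psi_m\rangle=\|\Psi_m\|^2\ge1/2$ for $m\ge n_1$. Let
\[
n_1\le n\le d^{0.3}/2,\qquad N\le d^{\zeta^2n/100},\qquad \Psi=\sum_{n\le m\le2n}c_m\Psi_m .
\]
By (\ref{blevels}),
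\[
\langle f,\Psi\rangle\ge c\,n^{-3/2}\theta^{2n},\qquad \|\Psi\|\le Cn^{-3/4}.
\]
By (\ref{bcorr}), for large $d$ and $n\le m\le2n$,
\[
|\langle g,\Psi_m\rangle|\le m\,3^{m/2}d^{-\zeta^2m/400}\|g\|\le d^{-\zeta^2m/500}\|g\| .
\]
In computing $E_N(f)$ we may assume $\|g\|\le2$. Then $|\langle g,\Psi\rangle|\le\frac12\langle f,\Psi\rangle$ for all large $d$, uniformly in $n$. Consequently
\[
E_N(f)\ge c\,n^{-3/4}\theta^{2n}.
\]
Choose $n$ to be a small multiple of $\eps^{-4/3}$ in case (a), and of $\ln(1/\eps)$ in case (b). If $\eps_*$ is small, this $n$ lies in the permitted range, and the lower bounds follow. QED.

The upper bounds in Theorem \ref{basket} use a basis chosen in advance. So for this option, adapting the centers, the covariances and even the shapes of the terms can reduce the logarithm of their number by at most a constant factor.

\section{Conclusion}

For many independent, identically distributed Black--Scholes assets, neither the American put on the minimum (with positive interest) nor the at-the-money basket put has a Gaussian expansion of length polynomial in the dimension and the accuracy. For the put on the minimum, the best adaptive expansion does asymptotically what the truncated Hoeffding decomposition does, and no more.

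These results concern the whole value function in log-prices, the coordinates in which Gaussians can be propagated exactly. They put no obstacle in the way of computing a single price by simulation. They are also asymptotic in $d$, and they do not contradict Kargin's accurate computations with up to five assets. We have not treated correlated or heterogeneous assets. The constants in Theorem \ref{basket} remain to be found, as does the behavior of the put on the minimum at the jump points $\eps_k$ and for degrees $\ell$ comparable to $\ln d$.

\section*{References}

\begin{description}
\item Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory 39}.
\item Barron, A. R., A. Cohen, W. Dahmen, and R. A. DeVore (2008). Approximation and learning by greedy algorithms. \emph{Annals of Statistics 36}.
\item Bortolotto, C., F. Ganacim, and R. I. Oliveira (2026). Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.
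\item Daniely, A. (2017). Depth separation for neural networks. \emph{COLT}.
\item Elbr\"achter, D., P. Grohs, A. Jentzen, and C. Schwab (2022). DNN expression rate analysis of high-dimensional PDEs: application to option pricing. \emph{Constructive Approximation 55}.
\item Eldan, R. and O. Shamir (2016). The power of depth for feedforward neural networks. \emph{COLT}.
\item Garg, A., N. Kayal, and C. Saha (2020). Learning sums of powers of low-degree polynomials in the non-degenerate case. \emph{FOCS}.
\item Gonon, L. (2024). Deep neural network expressivity for optimal stopping problems. \emph{Finance and Stochastics 28}.
\item Grohs, P., F. Hornung, A. Jentzen, and P. von Wurstemberger (2023). A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations. \emph{Memoirs of the AMS 284}.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics 19}.
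\item Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Annals of Statistics 20}.
\item Kargin, V. (2005). Lattice option pricing by multidimensional interpolation. \emph{Mathematical Finance 15}. First posted on arXiv in December 2002.
\item Kayal, N. (2012). An exponential lower bound for the sum of powers of bounded degree polynomials. ECCC report TR12-081.
\item Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Computation 8}.
\item Nisan, N. and A. Wigderson (1997). Lower bounds on arithmetic circuits via partial derivatives. \emph{Computational Complexity 6}.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.
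\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}.
\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika 41}.
\item Safran, I., D. Reichman, and P. Valiant (2024). How many neurons does it take to approximate the maximum? \emph{SODA}. arXiv:2307.09212.
\item Wei, F., K.-W. Wu, Z. Liu, and Z.-W. Liu (2026). Robust exponential lower bounds for fermionic and bosonic Gaussian ranks. arXiv:2610.02172.
\end{description}

\end{document}
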